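# Frozen Gaussian Networks Contain Strong Lottery Tickets of Nearly PAC-Bayes Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong lottery ticket (SLT) is stored as a random seed and a binary supermask. Otsuka et al. (2025) shortened the supermask by pre-pruning some weights and locking others, and left open whether locking has a provable advantage. This paper bounds the supermask size by the target's tolerance to noise. Our source replaces each weight matrix with three Gaussian layers: the outer two are locked and the middle one is randomly pre-pruned. Suppose that a target uses each matrix $W_l$ once per input and tolerates Gaussian weight noise of standard deviation up to $\sigma_l$. Then, for bounded losses, the source contains an SLT whose expected loss nearly matches that of the noisy target. Its supermask has $\sum_l(1+\|W_l\|_F^2/\sigma_l^2)$ bits, up to a depth factor and logarithms, and is computed from the target in polynomial time without data.

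We then consider bias-free ReLU targets of depth $L$ with spectral norms at most $1$, squared Frobenius norms at most $r$, and at most $r$ outputs. Here $\tilde O(L^4r^2/\varepsilon^2)$ bits give truncated root-mean-square error $\varepsilon$ on any fixed distribution on the unit ball, whatever the widths and the input dimension $d$. For fixed depth and large $d$, this is optimal up to logarithms in $\varepsilon$, and also in $r$ when there are $r$ outputs. Sources without locking need at least $d/2$ bits.

## 1 Introduction

Random networks contain subnetworks that are accurate without any weight training, called *strong lottery tickets* (Zhou et al., 2019; Ramanujan et al., 2020; Malach et al., 2020). They are useful for inference hardware because the weights can be regenerated from a seed, so that only the *supermask* selecting the subnetwork occupies memory (Hirose et al., 2022).

Otsuka et al. (2025) reduced this memory by *freezing* random weights. A frozen weight is either pre-pruned or *locked* into the ticket, and needs no mask bit. In their experiments, freezing gives a better trade-off between accuracy and model size than pre-pruning alone. They list two theoretical questions as open: whether freezing approximates better than random pruning, and how pruning and locking should be apportioned.

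Existing SLT theory does not explain this trade-off. For general fully connected targets, it approximates each target weight by a separate subset sum, so the supermask has more bits than the target has weights. Locked weights enter only as an error to be cancelled.

This paper uses locked layers as a random codebook that costs no memory. A few free weights between two locked layers select codewords, and the selection acts on each input almost like the target matrix plus Gaussian noise. The contributions are as follows:

- For architectures without weight sharing, a frozen Gaussian source reproduces the expected loss of a noise-tolerant target. The supermask is as short as the target's PAC-Bayes description length, up to a depth factor and logarithms (Theorem 3.1).
- Every norm-bounded, bias-free ReLU network can be made noise-tolerant at a cost independent of its size. Under average error, a source three times as deep therefore contains an SLT with $\tilde O(L^4r^2/\varepsilon^2)$ mask bits (Theorem 3.2).
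- At fixed depth, no seed-based storage format improves the worst-case dependence on the description length or on $\varepsilon$ by more than logarithms (Theorem 4.1). Without locking, the size must grow linearly with the input dimension (Theorem 4.2).

## 2 Preliminaries

This section reviews SLT existence results and description lengths based on noise. We write $[\cdot]_+$ for ReLU, $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathbf e_j$ for basis vectors. The symbols $C,C_0,C_1,\dots$ denote positive absolute constants.

### 2.1 Strong Lottery Tickets in Dense, Sparse, and Frozen Networks

Each source weight is pre-pruned, locked, or free, independently of the target. A supermask keeps or removes each free weight. Following Otsuka et al. (2025), the *model size* $K$ is the number of free weights.

For normalized targets of depth $L$ and width $n$, Pensia et al. (2020) obtain uniform error $\varepsilon$ with $K=O(Ln^2\log(nL/\varepsilon))$. Later work reduced the source depth (Burkholz, 2022), controlled the ticket's sparsity (Natale et al., 2024), and treated quantized weights (Kumar & Natale, 2026). Gadhikar et al. (2023) allowed random pre-pruning, and Otsuka et al. (2025) allowed locking outside the first layers. All of these bounds grow with the size of the target.

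### 2.2 Noise Tolerance and Description Length

An *architecture without weight sharing* consists of fixed measurable maps $\psi_1,\dots,\psi_{L+1}$. Given matrices $W=(W_1,\dots,W_L)$, it computes

$$h_l=\psi_l(x,z_1,\dots,z_{l-1}),\qquad z_l=W_lh_l,\qquad f_W(x)=\psi_{L+1}(x,z_1,\dots,z_L).$$

This covers arbitrary activations, skip connections, and non-affine layer normalization.

Fix a data distribution and a loss with values in $[0,1]$, and let $\mathcal R(f)$ be the expected loss of $f$. For matrices $G_l$ with independent standard Gaussian entries, write $W+\tau G=(W_l+\tau_lG_l)_l$. The *noisy risk* at levels $\sigma_l>0$ is

$$\mathcal R_\sigma(W)=\sup_{0\le\tau_l\le\sigma_l}\mathbb E_G\,\mathcal R(f_{W+\tau G}).$$

The Kullback–Leibler divergence between the laws of $W+\sigma G$ and $\sigma G$ is $\sum_l\|W_l\|_F^2/(2\sigma_l^2)$. We call it the *PAC-Bayes description length* (Hinton & van Camp, 1993; Dziugaite & Roy, 2017).

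**Related compression methods.** Shared randomness allows a sample to be encoded in about as many bits as this divergence (Harsha et al., 2007), and Havasi et al. (2019) applied this to weights. Flamich et al. (2020) encode a Gaussian as a sum of weakly biased samples, an idea that we also use. Arora et al. (2018) store the coefficients of a layer along fixed random matrices, and VeRA trains real scaling vectors around frozen random matrices (Kopiczko et al., 2024). In our setting the code must be a binary supermask, and the decoder must be the forward pass of the random network itself.

For norm-bounded targets, Hsu et al. (2021) sample order $\varepsilon^{-2}$ neurons per layer, which leaves order $\varepsilon^{-4}$ weights. Daniely & Granot (2019; 2024) obtain description lengths of order $\varepsilon^{-2}$ for constant depth with smooth activations, and for two layers with Lipschitz activations. Recent width-independent results give compressed widths exponential in the input dimension (Wang et al., 2026) or bound sample complexity (arXiv:2612.08890). None of these gives an SLT.

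## 3 Strong Lottery Tickets between Locked Layers

This section constructs the source, treats noise-tolerant targets, and then replaces the tolerance assumption with norm bounds.

### 3.1 Frozen Blocks

**Block construction:** A *frozen block* of width $N$ and scale $\gamma>0$ maps $\mathbb R^n$ to $\mathbb R^{n'}$ by

$$\Phi(h)=\gamma\,U\big[(m\odot X)[Vh]_+\big]_+ .$$

The matrices $V\in\mathbb R^{N\times n}$, $X\in\mathbb R^{N\times N}$, and $U\in\mathbb R^{n'\times N}$ have independent standard Gaussian entries. The source replaces each target matrix with an independent block.

**Layer-wise ratios:** All of $U$ and $V$ are locked. In $X$, exactly $N$ uniformly random entries are free, and the rest are pre-pruned. The mask $m$ therefore costs $N$ bits, whatever $n$ and $n'$ are.

**What a mask selects:** A free entry determines a triple $(w,u,v)$: its own weight, the column of $U$ that it feeds, and the row of $V$ that feeds it. If the mask keeps $k$ positive entries in distinct rows and columns, then

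$$\Phi(h)=\gamma\sum_{i=1}^k w_i\,u_i\,[v_i^\top h]_+. \tag{1}$$

### 3.2 SLT Existence for Noise-Tolerant Targets

In the source, $u$ and $v$ are independent. Selecting among the triples can make them weakly correlated. The lemmas in this section are summaries; Appendix A gives precise statements and all proofs.

**Lemma 3.1 (Planting by Masking).** *If a matrix $A$ has sufficiently small norms, a mask can keep a constant fraction of the free entries so that their triples are close in total variation to independent triples in which $(u,v)$ is Gaussian with $\mathbb E\,uv^\top=A$.*

We take $A$ proportional to the target matrix. For a fixed input, the sum (1) is then conditionally Gaussian, and it differs from the noisy target layer in only one direction. The comparison therefore does not depend on the width.

**Lemma 3.2 (Planted Blocks Act as Weight Noise).** *If the blocks keep sufficiently many such triples, then on each input every bounded loss has expectation at most slightly above its expectation under Gaussian weight noise.*

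Combining the two lemmas gives the first main result.

**Theorem 3.1 (SLTs of Nearly PAC-Bayes Size).** *Fix an architecture without weight sharing, levels $\sigma_l>0$, numbers $1\le a_l\le b_l$, and $\eta,\delta\in(0,1]$. Put $a=\sum_la_l$ and $b=\sum_lb_l$. There are block widths and scales, depending only on these numbers, with model size*

$$K\le C\left(b\log\frac{2b}{\eta\delta}+\frac{aL}{\eta^2}\log^2\frac{2b}{\eta\delta}\right)$$

*and the following property. Fix any target with $\|W_l\|^2\le a_l\sigma_l^2$ and $\|W_l\|_F^2\le b_l\sigma_l^2$. A randomized polynomial-time algorithm, reading only the target and the source, outputs a supermask such that*

$$\mathbb E\,\mathcal R(f_{\rm SLT})\le(1+\eta)\,\mathcal R_\sigma(W)+\delta$$

*for every fixed data distribution and every loss with values in $[0,1]$. The expectation is over the source and the algorithm.*

Running time counts operations on real numbers. The factor $L/\eta^2$ multiplies only the spectral norms, so for layers of large stable rank the overhead above $b$ is a single logarithm.

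The maps $\psi_l$ may also contain fixed matrices. If an initialization $W_l^0$, independent of the blocks, is kept as a locked shortcut around block $l$, then the theorem applies to $W_l-W_l^0$. The supermask then pays only for the distance travelled in training.

### 3.3 SLT Existence for Norm-Bounded Targets

For $L\ge2$ and $1\le c\le r$, let $\mathcal F(d,c,L,r)$ be the class of networks $f:\mathbb R^d\to\mathbb R^c$ of the form

$$f(x)=W_L[\cdots[W_1x]_+\cdots]_+,\qquad \|W_l\|\le1,\quad\|W_l\|_F^2\le r,$$

with arbitrary hidden widths. After each layer is normalized, $r$ is a bound on the stable ranks. For a distribution $\mu$ on the unit ball, define

$$\operatorname{err}_\mu(g,f)^2=\mathbb E_{x\sim\mu}\min\{1,\|g(x)-f(x)\|^2\}.$$

A wide network in this class need not tolerate noise, because ReLU turns the noise in each neuron into a bias. We therefore sample neurons as in Hsu et al. (2021) and cancel the bias with the multilevel Monte Carlo idea (Giles, 2008). Many neurons have small incoming weights and estimate the layer coarsely. Progressively fewer neurons have larger weights and correct the preceding estimate.

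**Lemma 3.3 (Noise-Tolerant Reparametrization).** *Every $f\in\mathcal F(d,c,L,r)$ can be replaced with a sampled ReLU network of the same depth that has description length $\tilde O(L^3r^2/\varepsilon^2)$ and, under the corresponding noise, root-mean-square error at most $\varepsilon$ at each point of the unit ball.*

**Theorem 3.2 (SLTs of Size Independent of Width and Dimension).** *Let $\varepsilon,\delta\in(0,1)$. There is a frozen Gaussian ReLU source of depth $3L$, whose distribution depends only on $(d,c,L,r,\varepsilon,\delta)$, with model size*

$$K\le C\,\frac{L^4r^2}{\varepsilon^2}\log^7\frac{Lr}{\varepsilon\delta}$$

*and the following property. For each fixed $f\in\mathcal F(d,c,L,r)$ and each fixed $\mu$ on the unit ball, with probability at least $1-\delta$ some supermask satisfies $\operatorname{err}_\mu(f_{\rm SLT},f)\le\varepsilon$. This supermask is among $\lceil\log_2(2/\delta)\rceil$ candidates computed in randomized polynomial time without access to $\mu$.*

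By homogeneity, the block scales can be replaced with Kaiming scales and one output constant that does not depend on the target.

## 4 Accuracy-to-Model Size Trade-Off

This section compares these sizes with those of arbitrary storage formats and of sources without locking.

### 4.1 Comparison with Arbitrary Formats

A *$K$-bit seeded format* is a random family of at most $2^K$ functions whose distribution does not depend on the task. Every source of model size $K$ is such a format, whatever its architecture and ratios.

**Theorem 4.1 (Lower Bounds for Seeded Formats).**

*(i) For every positive integer $D$ there are classification tasks on $\mathbb R^D$, each with a linear target satisfying $\|W\|_F^2/\sigma^2=b:=9D$ and $\mathcal R_\sigma(W)<0.002$, such that the following holds. If on each task the best member of a format has expected classification error at most $1/8$, then $K\ge b/72-1$.*

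*(ii) Let $\varepsilon\le1/C$ and $d\ge c/\varepsilon^2$. Suppose that for each $f\in\mathcal F(d,c,L,r)$ and each $\mu$, a format contains a function of error at most $\varepsilon$ with probability at least $1/2$. Then $K\ge c^2/(C\varepsilon^2)-2$.*

### 4.2 Comparison with Dense and Sparse Sources

The next bound is elementary: without locking, each input coordinate that the source can read costs a mask bit.

**Theorem 4.2 (Locking Is Necessary).** *Consider a feedforward source of model size at most $K$ with no locked weights, and let $\varepsilon<1/2$. Suppose that for each $f\in\mathcal F(d,c,L,r)$ and each $\mu$, it contains an SLT of error at most $\varepsilon$ with probability at least $1/2$. Then $K\ge d/2$.*

### 4.3 Result Analysis

The table summarizes the bounds for $\mathcal F(d,c,L,r)$. Here $n$ is the largest width, including $d$.

| Source | Error | Model size |
|---|---|---|
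| Dense (Pensia et al., 2020) | uniform | $O(Ln^2\log(nL/\varepsilon))$ |
| Any dense or sparse source | average | at least $d/2$ |
| **Frozen (Theorem 3.2)** | average | $\tilde O(L^4r^2/\varepsilon^2)$ |
| Any seeded format, $c=r$, large $d$ | average | $\Omega(r^2/\varepsilon^2)$ |

For this class, freezing beats pre-pruning by a factor that is unbounded as $d$ grows. The bounds also address the proportion question. At fixed depth, with $c=r$ and large $d$, no choice of layer-wise ratios improves on the pattern of Section 3.1 by more than logarithms.

Average error is necessary for such a result. The class contains $e^{\Omega(d)}$ single neurons at constant uniform distance from one another, so uniform approximation requires $\Omega(d)$ bits in any format.

## 5 Limitations

1) The guarantees hold for each fixed target and data distribution, and not simultaneously for all of them.
2) The source uses ideal Gaussian weights and specific layer-wise ratios. We do not treat binary weights, equal ratios in all layers, or the weight sharing of convolutions and attention.
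3) The algorithm starts from a known target. We prove nothing about Edge-Popup.
4) The savings concern memory, since the locked weights must still be regenerated and applied.
5) The powers of $L$ and of the logarithm are not optimized, and our lower bound matches in $r$ only when there are order $r$ outputs.

## 6 Conclusion

A sparse free layer between two locked Gaussian layers can imitate a weight matrix up to Gaussian noise. Its cost in mask bits is close to the description length of that noisy matrix. For norm-bounded ReLU targets under average error, this gives efficiently constructible SLTs whose size does not depend on width or input dimension and is nearly optimal in the accuracy. Pre-pruning alone cannot achieve this.

## Appendix A: Proofs

### A.1 Planting by Masking

Let $\omega$ be the standard Gaussian law conditioned on $[1,2]$, and let $\bar w$ be its mean. For $\|A\|<1$, let $Q_A$ be the centered Gaussian law of $(u,v)$ with $\operatorname{Cov}u=I$, $\operatorname{Cov}v=I$, and $\mathbb E\,uv^\top=A$.

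**Lemma A.1.** *Let $\lambda\ge3$ and $N\ge400k$. Suppose that each of $A_1,\dots,A_k$ satisfies*

$$\|A\|_F^2\le\frac1{8\lambda},\qquad\|A\|^2\le\frac1{8\lambda^2}. \tag{2}$$

*A randomized polynomial-time algorithm selects at most $k$ positive free entries of a block, in distinct rows and columns. Under a suitable coupling, with probability at least $1-ke^{-\lambda}-e^{-k/4}$ their triples equal $k$ independent triples with laws $\omega\otimes Q_{A_i}$.*

*Proof.* We first bound the likelihood ratio $\Lambda_A=dQ_A/dQ_0$. Let $\rho_j$ be the singular values of $A$. In the singular bases, $Q_A$ is a product of standard pairs with correlations $\rho_j$ and further independent standard coordinates. Rotating pair $j$ by $45^\circ$ gives independent coordinates with variances $1\pm\rho_j$.

The likelihood ratio of $\mathcal N(0,1+\rho)$ to $\mathcal N(0,1)$ has $q$-th moment $(1+\rho)^{-q/2}(1-q\rho)^{-1/2}$ under the former law. Take $q=2\lambda$. By (2), $q^2\rho_j^2\le1/2$ and $q\sum_j\rho_j^2\le1/4$. Since $(1-y)^{-1/2}\le e^y$ on $[0,1/2]$,

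$$\mathbb E_{Q_A}\Lambda_A^q=\prod_j(1-\rho_j^2)^{-q/2}(1-q^2\rho_j^2)^{-1/2}\le\exp\Big(2q^2\sum_j\rho_j^2\Big)\le e^{q/2}.$$

Markov's inequality gives $Q_A(\Lambda_A>e)\le e^{-\lambda}$. Hence the measure $\min(\Lambda_A,e)\,dQ_0$ has mass at least $1-e^{-\lambda}$. It lies below both $Q_A$ and its own normalization $\tilde Q_A$, so these two laws are within $e^{-\lambda}$ in total variation.

The algorithm scans $100k\le N/4$ free entries in random order. Call an entry *fresh* if it shares no row or column with an earlier scanned entry. While seeking the $i$-th triple, the algorithm accepts a fresh entry having $w\in[1,2]$ with probability $\min(1,\Lambda_{A_i}(u,v)/e)$. It rejects all other entries and stops after $k$ acceptances.

Given the past, an entry is fresh with probability at least $(3/4)^2>1/2$. The triple of a fresh entry is independent of the past. Its weight lies in $[1,2]$ with probability above $1/8$, and it passes the last test with probability at least $(1-e^{-3})/e>1/3$. Each step thus succeeds with conditional probability at least $1/48$. Since $100k/48>2k$, Chernoff's inequality bounds the probability of fewer than $k$ acceptances by $e^{-k/4}$.

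On that failure event, continue with fictitious fresh triples. The $k$ accepted triples are then independent with laws $\omega\otimes\tilde Q_{A_i}$. Coupling each of them with $\omega\otimes Q_{A_i}$ completes the proof. ∎

### A.2 Planted Blocks Act as Weight Noise

Take the setting of Theorem 3.1, a number $\lambda\ge3$, and integers $k_l$. Set

$$\alpha_l=\frac4{\sigma_l\sqrt{k_l}},\qquad A_l=\alpha_lW_l,\qquad\gamma_l=\frac2{\alpha_lk_l\bar w}.$$

The *planted network* $f_{\rm pl}$ replaces $W_l$ with the map (1), using scale $\gamma_l$ and $k_l$ independent triples of law $\omega\otimes Q_{A_l}$. Different blocks are independent.

**Lemma A.2.** *Suppose that $k_l\ge C_1(b_l\lambda+a_lL\lambda^2/\eta^2)$ for all $l$, where $C_1$ is sufficiently large. Then each $A_l$ satisfies (2). Moreover, there is a law $\pi$ on $\prod_l[0,\sigma_l]$, depending only on $\lambda$ and $(k_l,\sigma_l)_l$, such that for every input $x$ and every measurable $\ell$ with values in $[0,1]$,*

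$$\mathbb E\,\ell(f_{\rm pl}(x))\le(1+\eta)\,\mathbb E_{\tau\sim\pi}\mathbb E_G\,\ell(f_{W+\tau G}(x))+(L+2)e^{-\lambda}.$$

*Proof.* We have

$$\|A_l\|_F^2\le\frac{16}{C_1\lambda},\qquad\|A_l\|^2\le\rho^2:=\frac{16\eta^2}{C_1L\lambda^2},$$

which gives (2) when $C_1\ge128$.

**One block.** Drop the index $l$ and fix an input $h=\|h\|\hat h$, where $\hat h$ is a unit vector. Put

$$t_i=v_i^\top\hat h,\qquad\theta=A\hat h,\qquad T=\sum_iw_i[t_i]_+^2,\qquad S^2=\sum_iw_i^2[t_i]_+^2 .$$

The $t_i$ are standard Gaussian, so the law of $(w_i,t_i)_i$ depends on neither $h$ nor $W$. Conditionally on these variables, the $u_i$ are independent with laws $\mathcal N(t_i\theta,I-\theta\theta^\top)$.

Since $\mathbb ET=k\bar w/2$, we have $\gamma\|h\|(\mathbb ET)\theta=Wh$. When $S>0$, the block output can therefore be written conditionally as

$$\Phi(h)=Wh+\tau\|h\|\,\xi,\qquad\xi\sim\mathcal N(Z\theta,\,I-\theta\theta^\top), \tag{3}$$

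where $\tau=\gamma S$ and $Z=(T-\mathbb ET)/S$.

The variables $[t_i]_+^2$ and $w_i[t_i]_+^2$ are sub-exponential with absolute parameters, and $k\ge C_1\lambda$. By Bernstein's inequality, there is an absolute $C_0$ such that, for all sufficiently large $C_1$, the event

$$k/4\le\sum_i[t_i]_+^2\le k,\qquad|T-\mathbb ET|\le C_0\sqrt{k\lambda}$$

has probability at least $1-e^{-\lambda}$. Call the block *good* on this event. A good block has $\sqrt k/2\le S\le2\sqrt k$. As $\bar w\ge1$, it follows that $\tau\le\sigma$ and $|Z|\le2C_0\sqrt\lambda$.

**Composition.** This step follows the composition argument for Gaussian mechanisms in differential privacy (Bun & Steinke, 2016). The input $h_l$ depends only on $x$ and on earlier blocks, and block $l$ is used once. We may therefore generate the computation by first drawing the variables $(w_i,t_i)$ of all blocks independently, and then drawing $\xi_1,\dots,\xi_L$ in order according to (3).

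All blocks are good except with probability $Le^{-\lambda}$. Let $\pi$ be the law of $(\tau_l)_l$ given that they are, and fix good values of $(\tau_l,Z_l)_l$. The vector $\beta_l=Z_l\theta_l$ is then a function of $\xi_1,\dots,\xi_{l-1}$, and

$$\sum_l\|\beta_l\|^2\le\Gamma:=4C_0^2\lambda L\rho^2.$$

Consider three laws for $(\xi_l)_l$. Given the past, $\xi_l$ has law $\mathcal N(\beta_l,I-\theta_l\theta_l^\top)$ under $P_2$, law $\mathcal N(\beta_l,I)$ under $P_1$, and law $\mathcal N(0,I)$ under $P_0$. The law $P_2$ gives the planted network. The law $P_0$ gives $f_{W+\tau G}(x)$, because $G_lh_l$ has conditional law $\mathcal N(0,\|h_l\|^2I)$.

Since $(I-\theta\theta^\top)^{-1}\succeq I$, we have pointwise

$$\frac{dP_2}{dP_1}\le\prod_l(1-\|\theta_l\|^2)^{-1/2}\le e^{L\rho^2}.$$

Next,

$$\log\frac{dP_1}{dP_0}=\sum_l\langle\beta_l,\xi_l-\beta_l\rangle+\frac12\sum_l\|\beta_l\|^2 .$$

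Under $P_1$, successive conditioning shows that the first sum has moment generating function at most $e^{y^2\Gamma/2}$ at $y$. It therefore exceeds $\sqrt{2\Gamma\lambda}$ with probability at most $e^{-\lambda}$. Hence

$$\mathbb E_{P_2}\ell\le e^{L\rho^2}\Big(e^{\sqrt{2\Gamma\lambda}+\Gamma/2}\,\mathbb E_{P_0}\ell+e^{-\lambda}\Big).$$

We have $\Gamma\lambda=64C_0^2\eta^2/C_1$. For large $C_1$, this gives $L\rho^2+\sqrt{2\Gamma\lambda}+\Gamma/2\le\eta/2$, so the right side is at most $(1+\eta)\mathbb E_{P_0}\ell+2e^{-\lambda}$. Averaging over the good values and adding $Le^{-\lambda}$ proves the lemma. ∎

*Proof of Theorem 3.1.* Let $\lambda=C_2\log(2b/(\eta\delta))$. Take the smallest integers $k_l$ allowed by Lemma A.2, the scales $\gamma_l$ above, and widths $N_l=400k_l$. Then $K=\sum_lN_l$ satisfies the stated bound.

Apply Lemma A.1 to block $l$ with every matrix equal to $A_l$. Since $k_l\ge4\lambda$, the ticket equals $f_{\rm pl}$ except with probability $\sum_l(k_l+1)e^{-\lambda}$. Integrating Lemma A.2 over the data gives

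$$\mathbb E\,\mathcal R(f_{\rm SLT})\le(1+\eta)\mathcal R_\sigma(W)+5e^{-\lambda}\sum_lk_l.$$

Since $a,L\le b$, we have $\sum_lk_l\le3C_1b^2\lambda^2/\eta^2$. The last term is thus at most $\delta$ for large $C_2$. ∎

### A.3 Noise-Tolerant Reparametrization

Let $J$ be the smallest positive integer such that $M=2^J\ge400L^2rJ/\varepsilon^2$. Then $J=O(\log(Lr/\varepsilon))$ and $M=O(L^2rJ/\varepsilon^2)$. Put $H=4JM$ and $b_*=1280\,rJ^3M$, and choose the noise levels

$$\sigma_1^2=1,\qquad\sigma_l^2=\frac1{5H}\quad(1<l<L),\qquad\sigma_L^2=\frac1{5HM}.$$

**Lemma A.3.** *For every $f\in\mathcal F(d,c,L,r)$, one can sample in polynomial time a bias-free ReLU network $\tilde W$ of depth $L$ and hidden widths $3M-2$ with two properties. First, $\|\tilde W_l\|_F^2\le b_*\sigma_l^2$ always holds. Second, for every fixed $\|x\|\le1$ and fixed $0\le\tau_l\le\sigma_l$,*

$$\mathbb E_{\tilde W,G}\|f_{\tilde W+\tau G}(x)-f(x)\|^2\le\varepsilon^2/16 .$$

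*Proof.* **Construction.** Along with $\tilde W_l$, we build an auxiliary matrix $B_l$. It maps the activations of new layer $l-1$ to an estimate of the target's $l$-th preactivation. Start with $B_1=W_1$.

Given $B_l$ with $l<L$, choose a probability vector $p$ on the neurons of target layer $l$ such that

$$\|W_{l+1}\mathbf e_j\|^2\le2rp_j,\qquad\|\mathbf e_j^\top B_l\|^2\le2\|B_l\|_F^2\,p_j. \tag{4}$$

Such a vector exists because each condition requires total mass at most $1/2$. Indices with $p_j=0$ have zero columns in $W_{l+1}$ and are ignored.

For each level $s=0,\dots,J$, draw $m_s=M2^{-s}$ independent indices from $p$. Each drawn index $j$ creates a neuron with gain $\kappa=2^{s/2}$ and sign $+$. If $s\ge1$, it also creates a neuron with gain $\kappa=2^{(s-1)/2}$ and sign $-$. A neuron's row in $\tilde W_l$ and its column in $B_{l+1}$ are, respectively,

$$\frac{\kappa}{\sqrt{p_j}}\,\mathbf e_j^\top B_l\qquad\text{and}\qquad\pm\frac{W_{l+1}\mathbf e_j}{m_s\kappa\sqrt{p_j}}.$$

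Finally, set $\tilde W_L=B_L$.

**Norms.** Each hidden layer has $3M-2\le H$ neurons, and their squared gains sum to $M+\tfrac32JM\le H$. By (4), for $l<L$,

$$\|\tilde W_l\|_F^2\le2H\|B_l\|_F^2,\qquad\|B_{l+1}\|_F^2\le\frac{2r(1+3J)}M\le\frac{8rJ}M.$$

Thus $\|\tilde W_l\|_F^2/\sigma_l^2$ is at most $8rJM$ in the first layer, $1280rJ^3M$ in the middle layers, and $160rJ^2M$ in the last layer. Each of these is at most $b_*$.

**Error.** Let $y_0=x,y_1,\dots,y_{L-1}$ be the activations of the noisy network. Put $z_l=B_ly_{l-1}$ and $\nu_l=\tau_l\|y_{l-1}\|$. Let $z_l^*$ be the target's preactivation, which has norm at most $1$, and set $\Delta_l^2=\mathbb E\|z_l-z_l^*\|^2$. We prove by induction that

$$\Delta_l\le5(l-1)\sqrt{rJ/M},\qquad\mathbb E\nu_l^2\le1. \tag{5}$$

Both bounds hold for $l=1$. The first implies $\Delta_l\le1$, and hence $\mathbb E\|z_l\|^2\le4$.

Let $l<L$, and condition on all sampling and noise before layer $l$. This fixes $p$, $z_l$, and $\nu_l$. Each neuron receives independent noise $\nu_l\zeta$ with $\zeta\sim\mathcal N(0,1)$. By homogeneity, a neuron with index $j$ and gain $2^{s/2}$ outputs $2^{s/2}Y_s(j)/\sqrt{p_j}$, where

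$$Y_s(j)=\Big[z_l(j)+\nu_l\sqrt{p_j2^{-s}}\,\zeta\Big]_+.$$

With $Y_{-1}=0$ and independent noise in each occurrence of $Y$,

$$z_{l+1}=\sum_{s=0}^J\frac1{m_s}\sum_{j\text{ drawn at level }s}\frac{W_{l+1}\mathbf e_j}{p_j}\big(Y_s(j)-Y_{s-1}(j)\big).$$

The conditional mean telescopes to $W_{l+1}\mathbb EY_J$. Since ReLU is $1$-Lipschitz and $\sum_jp_j=1$,

$$\|\mathbb EY_J-[z_l]_+\|\le\nu_l/\sqrt M.$$

The same two facts give

$$\sum_j\mathbb EY_0(j)^2\le\|z_l\|^2+\nu_l^2,\qquad\sum_j\mathbb E\big(Y_s(j)-Y_{s-1}(j)\big)^2\le3\nu_l^22^{-s}\quad(s\ge1).$$

The drawn terms are independent. By (4), the conditional variance of $z_{l+1}$, summed over its coordinates, is at most

$$\frac{2r}M\big(\|z_l\|^2+(3J+1)\nu_l^2\big).$$

The expectation of this quantity is at most $2r(3J+5)/M\le16rJ/M$. Minkowski's inequality and $\|W_{l+1}\|\le1$ now give

$$\Delta_{l+1}\le\Delta_l+M^{-1/2}+4\sqrt{rJ/M}\le\Delta_l+5\sqrt{rJ/M}.$$

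A neuron with gain $\kappa$ has conditional second moment at most $\kappa^2\|z_l\|^2+\nu_l^2$. Hence $\mathbb E\|y_l\|^2\le5H$, and $\mathbb E\nu_{l+1}^2\le5H\sigma_{l+1}^2\le1$. This proves (5).

The output is $z_L$ plus noise of expected squared norm $c\,\mathbb E\nu_L^2\le5Hc\,\sigma_L^2\le r/M$. Its root-mean-square error is therefore at most $5L\sqrt{rJ/M}\le\varepsilon/4$. ∎

*Proof of Theorem 3.2.* Use the ReLU architecture with hidden widths $3M-2$ and the noise levels above. Set $a_l=b_l=b_*$, $\eta=1$, and

$$t=\lceil\log_2(2/\delta)\rceil,\qquad\lambda=C_3\log\frac{Lr}{\varepsilon\delta},\qquad k_l=k=\lceil2C_1b_*L\lambda^2\rceil.$$

Give each block width $400tk$ and the scale $\gamma_l$ of Appendix A.2. The source has depth $3L$ and model size

$$K=400Ltk=O(L^4r^2\varepsilon^{-2}J^4\lambda^2t),$$

as claimed. For large $C_3$, we have $(L+2)e^{-\lambda}\le\varepsilon^2/4$ and $L(tk+1)e^{-\lambda}\le\delta/2$.

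Sample $t$ independent networks from Lemma A.3. In each block, use Lemma A.1 to select $tk$ triples, with $k$ for each sampled network. Candidate mask $i$ keeps only the $i$-th group in every block. Except with probability $\delta/2$, the candidates coincide with $t$ independent planted networks.

The law $\pi$ in Lemma A.2 does not depend on the sampled weights. We may therefore average that lemma over $\tilde W$ and apply Lemma A.3. Each planted network satisfies

$$\mathbb E\operatorname{err}_\mu(f_{\rm pl},f)^2\le2\cdot\frac{\varepsilon^2}{16}+\frac{\varepsilon^2}4<\frac{\varepsilon^2}2.$$

By Markov's inequality, each has error at most $\varepsilon$ with probability at least $1/2$. All $t$ of them fail with probability at most $2^{-t}\le\delta/2$. ∎

### A.4 Lower Bounds

*Proof of Theorem 4.1.* We use the following consequence of Hoeffding's inequality and a union bound. If $n$ uniform signs are independent of a list of $2^K$ guesses, then some guess makes at most $n/4$ mistakes with probability at most $2^Ke^{-n/8}$.

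(i) For $S\in\{\pm1\}^{1\times D}$, let the input be a uniformly random $\mathbf e_i$, with label $S_i$. Take $W=S$ and $\sigma=1/3$, and classify by the sign of the output. Then $b=9D$, and the noisy risk is $\Pr(\mathcal N(0,1)>3)<0.002$.

By Markov's inequality, with probability at least $1/2$ the format contains a classifier of error at most $1/4$. Taking $S$ uniformly at random gives $2^Ke^{-D/8}\ge1/2$. Hence $K\ge D/8-1=b/72-1$.

(ii) There is an absolute $C_4\ge1$ such that, for $D\ge c$, a uniform $S\in\{\pm1\}^{c\times D}$ satisfies $\|S\|\le C_4\sqrt D$ with probability at least $3/4$ (Vershynin, 2018, Theorem 4.4.5). Put $D=\lfloor c/(16C_4^2\varepsilon^2)\rfloor$. For sufficiently small $\varepsilon$, we have $c\le D\le d$.

Let $W_1=S/(C_4\sqrt D)$, padded with zero columns, and let all later layers be $I_c$. On the event above, this network $f_S$ belongs to $\mathcal F(d,c,L,r)$. Let $\mu$ be uniform on $\mathbf e_1,\dots,\mathbf e_D$.

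Any function $g$ gives a guess for $S$ by thresholding the coordinates of each $g(\mathbf e_i)$ at $1/(2C_4\sqrt D)$. A column with $q\le c\le D$ mistakes has truncated squared error at least $q/(4C_4^2D)$. If $\operatorname{err}_\mu(g,f_S)\le\varepsilon$, the total number of mistakes is therefore at most $4C_4^2D^2\varepsilon^2\le cD/4$.

The format contains such a $g$ with probability at least $3/8$. Hence $2^Ke^{-cD/8}\ge3/8$, which gives $K\ge cD/8-2\ge c^2/(C\varepsilon^2)-2$. ∎

*Proof of Theorem 4.2.* Call an input coordinate *readable* if some weight leaving it is not pre-pruned. Without locking, every such weight is free, so at most $K$ coordinates are readable.

Let $f_i(x)=[x_i]_+\mathbf e_1$, which belongs to $\mathcal F(d,c,L,r)$, and let $\mu_i$ be uniform on $\{\mathbf e_i,-\mathbf e_i\}$. If coordinate $i$ is not readable, each ticket takes a single value $y$ on both points. Its squared error is then

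$$\tfrac12\min\{1,\|y-\mathbf e_1\|^2\}+\tfrac12\min\{1,\|y\|^2\}\ge\tfrac14>\varepsilon^2.$$

Each coordinate must therefore be readable with probability at least $1/2$. Summing over the coordinates gives $K\ge d/2$. ∎
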